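# Large Margins That No Kernel Can Match

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent extends the Perceptron from Hilbert space to any smooth norm, with a mistake bound that depends on the margin and the smoothness but not on the dimension. We ask whether such a guarantee can always be recovered by a kernel method, allowing an arbitrary nonlinear feature map and any dimension-free loss in the margin.

For the usual norms it can. We give a single kernel that turns every $\ell_p/\ell_q$ or Schatten margin $\gamma$ into a kernel margin $\gamma^{q/2}$, which is optimal including the constant. Our main result is that in general it cannot. For every $\delta>0$ we construct $d$-dimensional norms with smoothness independent of $d$, and classes with margin $0.99$ in these norms, for which every kernel has margin at most $d^{-1/2+\delta}$. The exponent $1/2$ is best possible. The construction uses a sparsification map that is almost linear along martingales. It also gives a superreflexive Banach space that is not uniformly curved, answering a question left open in the work of Pisier (2010).

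## 1 Introduction

In large-margin classification, examples $x$ lie in the unit ball of a normed space $X$, and their labels $y\in\{\pm1\}$ satisfy
$$y\langle w,x\rangle\ge\gamma \tag{1}$$
for an unknown $w$ in the unit ball of the dual space $X^*$. When $X$ is a Hilbert space, the Perceptron makes at most $1/\gamma^2$ mistakes in any dimension. Kernel methods exploit this by mapping the data into a Hilbert space where the margin is large.

A second way to obtain dimension-free guarantees is to keep the data and change the norm. This leads to the $p$-norm algorithms (Grove et al., 2001; Gentile, 2003), their matrix versions (Kakade et al., 2012), and large-margin classification in Banach spaces (Der and Lee, 2007). The online algorithms here are instances of mirror descent. A feature map may be arbitrarily nonlinear, so it is not clear that changing the norm achieves anything that changing the kernel cannot. We study the following question.

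> *Suppose a class has a large margin in a norm for which mirror descent has a dimension-free mistake bound. Must it have a dimension-free margin for some kernel?*

### 1.1 Kernel Margins for Smooth Norms?

A norm is **$\beta$-smooth** if
$$\|x+v\|^2+\|x-v\|^2\le 2\|x\|^2+2\beta\|v\|^2\qquad\text{for all }x,v. \tag{2}$$
Equivalently, the regularizer $\frac12\|w\|_*^2$ is $1/\beta$-strongly convex in the dual norm. Mirror descent with this regularizer has regret $\sqrt{\beta T}$ over $T$ rounds. Its mistake-driven version makes at most $\beta/\gamma^2$ mistakes under (1). Hilbert space is $1$-smooth. For $q\ge2$, the space $\ell_q$ and the Schatten class $S_q$ are $(q-1)$-smooth (Ball et al., 1994).

Write $\kappa$ for the best margin that any kernel achieves on a given class. If the class has margin $\gamma$ in a $d$-dimensional normed space, then John's theorem gives a linear feature map with
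$$\kappa\ge\gamma/\sqrt d. \tag{3}$$
The question is whether smoothness improves (3) to a bound $\kappa\ge f(\beta,\gamma)>0$.

The standard example of an advantage over kernels does not decide this. The rows of a $d\times d$ Hadamard matrix have $\kappa=d^{-1/2}$ (Forster, 2002), and multiplicative updates learn them with $O(\log d)$ mistakes; see also Warmuth and Vishwanathan (2005). But the smoothness in this example is of order $\log d$. It therefore leaves room for a bound such as $f(\beta,\gamma)=\gamma^{O(\beta)}$.

### 1.2 Contributions

We begin with two results that point toward a positive answer.

- For $\ell_q$ and $S_q$ with $q>2$, one kernel converts every margin $\gamma$ into the margin $\gamma^{q/2}$. For $\ell_q$ it has a closed form with $d$ terms. The value $\gamma^{q/2}$ cannot be improved.
- Every *uniformly curved* space in the sense of Pisier (2010) admits a dimension-free conversion. To our knowledge, no smooth space was previously known to lack this property.

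Our main result is that the answer is nevertheless negative.

1. Every class whose label matrix has no $k\times k$ all-positive submatrix has margin $0.99$ in a norm whose smoothness depends only on $k$.
2. Consequently, there are norms in which mirror descent makes $O_\delta(1)$ mistakes on a class whose best kernel bound $1/\kappa^2$ is at least $d^{1-\delta}$. By (3), the exponent is optimal.
3. There is a Banach space that satisfies (2) and is not uniformly curved.

Section 2 contains the positive results, and Section 3 gives the construction and its consequences. Proofs are in the appendix.

### 1.3 Related Work

Classes of bounded VC dimension with very small kernel margin are well known (Ben-David et al., 2002; Linial et al., 2007; Alon et al., 2016). The classes we use, biclique-free matrices and projective planes, come from that literature. Our contribution is to place them in a smooth normed space.

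Ashlagi et al. (2026) ask whether every margin-learnable problem embeds into a learnable Banach space, and show that it need not. We study the next reduction, from Banach space to Hilbert space. If one asks only for learnability from i.i.d. data, a counterexample follows from the nonreflexive spaces of type 2 of James (1978), which contain all threshold classes at a fixed margin. Those spaces admit no mistake bound.

Srebro et al. (2011) show that mirror descent is nearly optimal even when the weights and the data range over unrelated convex sets. Fitting these two sets to a class separately does not give a margin in a smooth norm. For that, one regularizer must work for an entire unit ball against its entire dual ball.

Pisier (2010), following a question of V. Lafforgue, introduced uniformly curved spaces and proved that they are superreflexive. As far as we know, the converse has remained open; see de Laat and de la Salle (2021) for background. Our counterexample is a twisted sum in the tradition of Enflo et al. (1975) and Kalton and Peck (1979), with a different twisting map. Assigning each set to a few of its points also recalls the tree construction of Pytlik and Szwarc (1986).

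Our positive result rests on classical complex interpolation, as does Pisier's proof that $\ell_q$ is uniformly curved. The feature map records the boundary values used by Daher (1995), which Andoni et al. (2018) applied to nearest neighbor search. We add the sharp margin guarantee and the closed-form kernel.

## 2 Classical Norms: Basic Results

This section shows that the norms in common use have no dimension-dependent advantage over kernels. It also identifies the property that a counterexample must lack.

### 2.1 Preliminaries

A **class** is a finite matrix $Y\in\{+1,-1,*\}^{H\times P}$ with at least one entry other than $*$. Rows are hypotheses, columns are points, and $*$ marks an unspecified label. The class has **margin $\gamma$ in $X$** if there are $x_j\in X$ and $w_h\in X^*$, all of norm at most $1$, such that
$$Y_{hj}\langle w_h,x_j\rangle\ge\gamma\qquad\text{whenever }Y_{hj}\ne *.$$
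The **kernel margin** $\kappa(Y)$ is its largest margin in a Hilbert space. The kernel may thus depend on the whole class, but not on the target row. Spaces are real unless stated otherwise.

### 2.2 $\ell_p/\ell_q$ Margins: An Explicit Kernel

**Theorem 1.** *Let $2<q<\infty$, and let $X$ be $\ell_q^d$ or the Schatten class $S_q$ of $d\times d$ matrices. There is a map $\Phi$ from the unit ball of $X$ to the unit ball of a Hilbert space with the following property. For every $\|w\|_*\le1$ and $\gamma\in(0,1]$ there is a vector $\Psi$ of norm at most $1$ such that*
$$y\langle w,x\rangle\ge\gamma\quad\Longrightarrow\quad y\langle\Psi,\Phi(x)\rangle\ge\gamma^{q/2}.$$
*For $X=\ell_q^d$, the kernel is*
$$\langle\Phi(x),\Phi(x')\rangle=\frac q2\sum_{i=1}^d \operatorname{sgn}(x_ix_i')\,|x_ix_i'|^{q-1}\,\frac{|x_i|^2-|x_i'|^2}{|x_i|^q-|x_i'|^q}, \tag{4}$$
*where each term is extended by continuity.*

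For example, $q=4$ gives the kernel $\sum_i 2(x_ix_i')^3/(x_i^2+x_i'^2)$. The definition of margin is symmetric in points and hypotheses. Hence the bound $\kappa\ge\gamma^{q/2}$ also holds for data in $\ell_p$ or $S_p$, where $1/p+1/q=1$.

### 2.3 $\ell_p/\ell_q$ Margins: Optimality

Our upper bounds on $\kappa$ use a weighted form of the spectral bound of Forster (2002).

**Lemma 1.** *Let $Y\in\{\pm1\}^{N\times N}$, and let $B$ be a real matrix with $\operatorname{sgn}B_{hj}=Y_{hj}$. Then*
$$\kappa(Y)\le \frac{N\|B\|_{\rm op}}{\sum_{h,j}|B_{hj}|}.$$

Let $Y$ be a Hadamard matrix of order $N$. Take $w_h=e_h$, and let $x_j$ be column $j$ scaled by $N^{-1/q}$. This gives margin $\gamma=N^{-1/q}$ in $\ell_q^N$, and hence in $S_q$. Lemma 1 with $B=Y$ gives $\kappa(Y)\le N^{-1/2}=\gamma^{q/2}$. Theorem 1 is therefore exact whenever $\gamma^{-q}$ is the order of a Hadamard matrix.

### 2.4 Uniformly Curved Spaces

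Consider operators $T:L_2(\nu)\to L_2(\mu)$ that have norm at most $\varepsilon$ and are contractions on both $L_1$ and $L_\infty$. Let $\Delta_X(\varepsilon)$ be the supremum of their norms as maps $L_2(\nu;X)\to L_2(\mu;X)$. The space $X$ is **uniformly curved** if $\Delta_X(\varepsilon)\to0$ as $\varepsilon\to0$ (Pisier, 2010).

**Proposition 1.** *If $Y$ has margin $\gamma$ in $X$, then $\Delta_X(\kappa(Y))\ge\gamma/2$.*

In a uniformly curved space, then, a margin $\gamma$ forces a kernel margin that depends only on $\gamma$ and the space. Such spaces include complex interpolation spaces with a Hilbert endpoint. By the extrapolation theorem of Pisier (1979), they also include all superreflexive Banach lattices. In particular, a counterexample cannot come from norms that are invariant under sign changes of the coordinates.

## 3 Smooth Norms from Sparsification

Fix a class $Y\in\{\pm1\}^{H\times P}$, and let $E_h=\{j:Y_{hj}=+1\}$. We call $Y$ **$k$-thin** if it has no $k\times k$ submatrix whose entries are all $+1$. Equivalently, any $k$ distinct points lie together in at most $k-1$ of the sets $E_h$. The lines of a projective plane form a $2$-thin class.

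A natural representation of point $j$ is its incidence vector $(\mathbf 1\{j\in E_h\})_{h\in H}$. In $\ell_\infty$ this gives a constant margin after adding a bias coordinate, but the norm is not smooth. In $\ell_q$ the norm is smooth, but the vector is long, because $j$ may lie in many sets. We will measure in $\ell_q$ only the part of the incidence vector that a sparse predictor fails to explain.

### 3.1 The Construction

> **Construction 1 (sparsified atomic norm).**
>
> **Input:** a $k$-thin class $Y$, with $k\ge2$.
>
> - For $\lambda\in\mathbb R^P$ and $h\in H$, let $Q_h(\lambda)$ be the sum of the $k-1$ entries of $(\lambda_j)_{j\in E_h}$ of largest magnitude. Break ties by a fixed order on $P$. If $E_h$ has fewer than $k-1$ points, sum all of its entries.
> - Put $Q(\lambda)=(Q_h(\lambda))_{h\in H}$, and define a set of atoms in $\mathbb R^P\times\mathbb R^H\times\mathbb R$ by
> $$\mathcal A=\big\{(\lambda,\ Q(\lambda)+u,\ b):\ \|\lambda\|_2\le1,\ \|u\|_{2k}\le1,\ |b|\le1\big\}.$$
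> - Return the gauge $\|\cdot\|_{\mathcal A}$ of the convex hull of $\mathcal A$.

The map $Q$ is nonlinear, but $Q(c\lambda)=cQ(\lambda)$ for all real $c$. So $\mathcal A$ is symmetric. It is also bounded and spans the space, so $\|\cdot\|_{\mathcal A}$ is a norm. By homogeneity,
$$\|(\lambda,v,b)\|_{\mathcal A}\le\max\big\{\|\lambda\|_2,\ \|v-Q(\lambda)\|_{2k},\ |b|\big\}. \tag{5}$$

The vector $Q(e_j)$ is exactly the incidence vector of $j$. We represent points and hypotheses by
$$x_j=(e_j,Q(e_j),1)\in\mathcal A,\qquad \langle w_h,(\lambda,v,b)\rangle=2v_h-b. \tag{6}$$
Then $\langle w_h,x_j\rangle=Y_{hj}$, and $w_h$ is bounded in absolute value by $2\sqrt k+3$ on $\mathcal A$. The margin therefore depends only on $k$. The work lies in showing that $\|\cdot\|_{\mathcal A}$ is equivalent to a smooth norm, with constants that also depend only on $k$.

**Theorem 2.** *For every $k\ge2$ there is a constant $C_k$ such that the following holds. Let $Y\in\{\pm1\}^{H\times P}$ be $k$-thin, and let $\gamma\in(0,1)$. Then $Y$ has margin $\gamma$ in a normed space of dimension $|H|+|P|+1$ that is $C_k/(1-\gamma)$-smooth.*

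**Proof sketch.** By a renorming argument of Pisier (1975), it suffices to show that martingales grow no faster in $\|\cdot\|_{\mathcal A}$ than in Hilbert space. There are three steps.

- *Sampling.* We replace each increment by a random atom with the right mean. By (5), it remains to bound the $\ell_{2k}$ norm of
$$\sum_t\epsilon_tQ(\lambda_t)-Q\Big(\sum_t\epsilon_t\lambda_t\Big).$$
This is the difference between sparsifying every increment and sparsifying once at the end.
- *Tracking heavy points.* In each set $E_h$ we maintain at most $k-1$ heavy points, and compare $Q_h$ with the linear map that sums over them. The heavy set changes $O(k)$ times at each dyadic scale. As a result, the error in coordinate $h$ is controlled by the squared mass that $E_h$ receives outside its $k-1$ heaviest points.
- *Counting.* This residual is large only if $E_h$ contains many $k$-tuples of points, counted by mass. Each tuple lies in fewer than $k$ sets. So the sum of the $k$th powers of the residuals is bounded independently of $|H|$ and $|P|$.

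### 3.2 Separation from Kernels

Thinness is compatible with a nearly minimal kernel margin. This gives our main result.

**Theorem 3.** *Fix $\gamma\in(0,1)$.*

1. *For every $\delta>0$ there is $\beta=\beta(\delta,\gamma)$ such that, for all large $N$, some class $Y\in\{\pm1\}^{N\times N}$ has margin $\gamma$ in a $\beta$-smooth space of dimension $d=2N+1$, while*
$$\kappa(Y)\le d^{-1/2+\delta}.$$
2. *For every prime power $r$, the lines of the projective plane of order $r$ have margin $\gamma$ in a $C_2/(1-\gamma)$-smooth space of dimension $2r^2+2r+3$, and have kernel margin at most $r^{-1/2}$.*

In particular, no bound of the form $\kappa\ge f(\beta,\gamma)>0$ holds for all $\beta$ and $\gamma$.

**Remark 1.** Soft margins do not close the gap. Let $B$ be the matrix used to prove part 1, and pair target $h$ with the distribution on points proportional to $|B_{hj}|$. Fix any feature map into the unit ball of a Hilbert space. The proof of Lemma 1, together with $(1-u)_+\ge1-u$, shows that for some target every predictor of norm at most $R$ has hinge loss at least $1-Rd^{-1/2+\delta}$.

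**Remark 2.** One cannot take $\delta=0$. Spaces at distance $\Omega(\sqrt d)$ from Euclidean space contain nearly isometric copies of $\ell_1^m$ with $m\to\infty$ (Milman and Wolfson, 1978). For fixed $\beta$, this contradicts (2).

### 3.3 Extension: Banach Space Geometry

**Corollary 1.** *There is a Banach space that satisfies (2), and is therefore superreflexive, but is not uniformly curved.*

To see this, fix $\gamma$ and let $X$ be the $\ell_2$-direct sum of the spaces in part 2 of Theorem 3. Summing (2) over the components shows that $X$ is $C_2/(1-\gamma)$-smooth. Each of the projective planes has margin $\gamma$ in $X$, and their kernel margins tend to zero. Proposition 1 and the monotonicity of $\Delta_X$ give $\Delta_X(\varepsilon)\ge\gamma/2$ for every $\varepsilon>0$. Complexifying $X$ gives an example over $\mathbb C$.

This does not decide the related question of whether every expander family is an expander with respect to every superreflexive space.

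## 4 Discussion

A change of norm can give a dimension-free margin guarantee that no change of kernel can give, although this never happens for $\ell_p$ or Schatten norms. Three questions remain.

- Does every class of bounded Littlestone dimension have a constant margin in a norm of bounded smoothness? Theorem 2 proves this for thin classes.
- Our regularizer comes from a renorming argument. Can its mirror descent step be computed in time polynomial in $d$?
- What is the smallest smoothness $\beta(\delta,\gamma)$ for which Theorem 3 holds?

## A Basic Results

### A.1 Martingales and Smoothness

Throughout, $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs. A sequence $z_1,\dots,z_n$ is **predictable** if each $z_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$.

We use two standard inequalities. Let $\lambda_t\in\mathbb R^P$ be predictable, and put $\Lambda_t=\sum_{s\le t}\epsilon_s\lambda_s$. For $k\ge1$,
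$$\mathbb E\|\Lambda_n\|_2^{2k}\le c_k\,\mathbb E\Big(\sum_t\|\lambda_t\|_2^2\Big)^k, \tag{7}$$
$$\mathbb E\Big(\sum_{j\in P}\max_{t\le n}\Lambda_{t,j}^2\Big)^k\le c_k\,\mathbb E\|\Lambda_n\|_2^{2k}, \tag{8}$$
where $c_k$ depends only on $k$. The first is Burkholder's inequality in Hilbert space (Burkholder, 1988). The second is the Fefferman–Stein, or $\ell_2$-valued, form of Doob's maximal inequality (Hytönen et al., 2016, Section 3.2).

The next two lemmas are standard arguments from Pisier (1975). We prove them in the form we need.

**Lemma 2.** *Let $k\ge2$. Suppose a norm satisfies*
$$\mathbb E\Big\|\sum_t\epsilon_tz_t\Big\|^{2k}\le C\,\mathbb E\Big(\sum_t\|z_t\|^2\Big)^k$$
*for all predictable sequences. Then it also satisfies*
$$\mathbb E\Big\|\sum_t\epsilon_tz_t\Big\|^{2}\le(1+2C)\,\mathbb E\sum_t\|z_t\|^2.$$

**Proof.** Put $M=\sum_t\epsilon_tz_t$, $S_t^2=\sum_{s\le t}\|z_s\|^2$ and $S=S_n$. For $u>0$, the sequence $z_t\mathbf 1\{S_t\le u\}$ is predictable. Its squared norms sum to at most $\min(S,u)^2$, and its signed sum equals $M$ when $S\le u$. Markov's inequality gives
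$$\Pr(\|M\|>u)\le\Pr(S>u)+C\,\mathbb E\min(S/u,1)^{2k}.$$
Integrate against $2u\,du$, and use
$$\int_0^\infty2u\min(S/u,1)^{2k}\,du=\frac k{k-1}S^2\le2S^2.\qquad\blacksquare$$

**Lemma 3.** *Suppose $\mathbb E\|\sum_t\epsilon_tz_t\|^2\le\tau\,\mathbb E\sum_t\|z_t\|^2$ for all predictable sequences. For every $\gamma\in(0,1)$ there is a $\tau/(1-\gamma^2)$-smooth norm $\|\cdot\|_X$ with $\gamma\|x\|\le\|x\|_X\le\|x\|$.*

**Proof.** Let $\beta=\tau/(1-\gamma^2)$, and define
$$G(x)=\sup\ \mathbb E\Big[\Big\|x+\sum_t\epsilon_tz_t\Big\|^2-\beta\sum_t\|z_t\|^2\Big],$$
where the supremum is over all finite predictable sequences. The zero sequence gives $G(x)\ge\|x\|^2$. The inequality
$$\|x+M\|^2\le\frac{\|x\|^2}{\gamma^2}+\frac{\|M\|^2}{1-\gamma^2}$$
and the hypothesis give $G(x)\le\|x\|^2/\gamma^2$. The function $G$ is a supremum of convex functions, and $G(cx)=c^2G(x)$ for real $c$. Hence $\sqrt G$ is a norm.

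Now take $z_1=v$, and continue with a nearly optimal sequence for $x+v$ or $x-v$ according to the sign $\epsilon_1$. This shows
$$G(x)\ge\tfrac12G(x+v)+\tfrac12G(x-v)-\beta\|v\|^2.$$
Since $\|v\|^2\le G(v)$, the norm $\sqrt G$ satisfies (2). Set $\|\cdot\|_X=\gamma\sqrt G$. $\blacksquare$

### A.2 Sparsification

For $J\subseteq P$, write $\lambda(J)=\sum_{j\in J}\lambda_j$. The first lemma compares $Q_h$ with a linear map.

**Lemma 4.** *If $J\subseteq E_h$ and $|J|\le k-1$, then for all $\lambda\in\mathbb R^P$,*
$$|Q_h(\lambda)-\lambda(J)|^2\le4k\sum_{j\in E_h\setminus J}\lambda_j^2.$$

**Proof.** Let $I\subseteq E_h$ be the set of entries summed by $Q_h(\lambda)$. Then
$$Q_h(\lambda)-\lambda(J)=\lambda(I\setminus J)-\lambda(J\setminus I).$$
Since $|J|\le|I|$, we have $|J\setminus I|\le|I\setminus J|$. No entry in $J\setminus I$ is larger in magnitude than any entry in $I$. The difference is therefore at most $2\sum_{j\in I\setminus J}|\lambda_j|$ in absolute value. Cauchy–Schwarz finishes the proof. $\blacksquare$

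For a nonnegative vector $V\in\mathbb R^P$, define the **residual**
$$\operatorname{res}_h(V)=\min_{|J|\le k-1}\ \sum_{j\in E_h\setminus J}V_j.$$
The next lemma is a weighted form of the double counting of Kővári et al. (1954). It is the only place where thinness is used.

**Lemma 5.** *If $Y$ is $k$-thin, then $\sum_{h\in H}\operatorname{res}_h(V)^k\le(k-1)\|V\|_1^k$.*

**Proof.** Removing at most $k-1$ points from $E_h$ leaves mass at least $\operatorname{res}_h(V)$. Summing first over $j_k$, then over $j_{k-1}$, and so on, we obtain
$$\sum_{\substack{j_1,\dots,j_k\in E_h\\ \text{distinct}}}V_{j_1}\cdots V_{j_k}\ \ge\ \operatorname{res}_h(V)^k.$$
Now sum over $h$. Each ordered tuple of distinct points appears for at most $k-1$ values of $h$. The sum of $V_{j_1}\cdots V_{j_k}$ over all ordered tuples is $\|V\|_1^k$. $\blacksquare$

## B Proofs from Section 2

**Proof of Theorem 1.** Let $\theta=2/q$ and $1/p+1/q=1$. We use the Poisson formula for the strip $0\le\operatorname{Re}z\le1$. There are symmetric probability measures $\mu_0,\mu_1$ on $\mathbb R$, depending only on $\theta$, such that
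$$F(\theta)=(1-\theta)\int F(\mathrm it)\,d\mu_0(t)+\theta\int F(1+\mathrm it)\,d\mu_1(t) \tag{9}$$
for every bounded continuous $F$ on the strip that is holomorphic in its interior.

First let $X=\ell_q^d$. Define, coordinatewise and with zero coordinates left at zero,
$$x(z)=\operatorname{sgn}(x)|x|^{qz/2},\qquad w(z)=\operatorname{sgn}(w)|w|^{p(1-z/2)}.$$
Then $x(\theta)=x$ and $w(\theta)=w$. For $\|x\|_q\le1$, $\|w\|_p\le1$ and real $t$, each of the four norms
$$\|x(\mathrm it)\|_\infty,\qquad\|w(\mathrm it)\|_1,\qquad\|x(1+\mathrm it)\|_2,\qquad\|w(1+\mathrm it)\|_2$$
is at most $1$.

View $L_2(\mu_1;\mathbb C^d)$ as a real Hilbert space, and set
$$\Phi(x)(t)=x(1+\mathrm it),\qquad\Psi(t)=\overline{\gamma^{-\mathrm it/\theta}\,w(1+\mathrm it)}.$$
Both have norm at most $1$. Apply (9) to
$$F(z)=\gamma^{1-z/\theta}\sum_iw_i(z)x_i(z).$$
We have $F(\theta)=\langle w,x\rangle$ and $|F(\mathrm it)|\le\gamma$. Taking real parts gives
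$$\big|\langle w,x\rangle-\theta\gamma^{1-1/\theta}\langle\Psi,\Phi(x)\rangle\big|\le(1-\theta)\gamma.$$
If $y\langle w,x\rangle\ge\gamma$, it follows that $\theta\gamma^{1-1/\theta}\,y\langle\Psi,\Phi(x)\rangle\ge\theta\gamma$. That is, $y\langle\Psi,\Phi(x)\rangle\ge\gamma^{q/2}$.

For $S_q$, raise the singular values to the same powers and keep the singular vectors. The four bounds then hold in the operator, trace and Frobenius norms, and the argument is unchanged.

It remains to compute the kernel. Applying (9) to $F(z)=\sinh(sz)$ with $s$ real gives
$$\int\cos(st)\,d\mu_1(t)=\frac{\sinh(\theta s)}{\theta\sinh s}.$$
For $a=|x_i|>0$ and $a'=|x_i'|>0$, coordinate $i$ contributes $\operatorname{sgn}(x_ix_i')(aa')^{q/2}$ times this integral at $s=\frac q2\log(a/a')$. Substituting gives (4). $\blacksquare$

**Proof of Lemma 1.** For vectors $w_h,x_j$ in the unit ball of a Hilbert space,
$$\sum_{h,j}B_{hj}\langle w_h,x_j\rangle\le\|B\|_{\rm op}\Big(\sum_h\|w_h\|^2\Big)^{1/2}\Big(\sum_j\|x_j\|^2\Big)^{1/2}\le N\|B\|_{\rm op}.$$
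If the vectors achieve margin $\kappa$, the left side is at least $\kappa\sum_{h,j}|B_{hj}|$. $\blacksquare$

**Proof of Proposition 1.** Write $\kappa=\kappa(Y)$. The matrices $(\langle\psi_h,\phi_j\rangle)_{h,j}$, with all vectors in the unit ball of a Hilbert space, form a compact convex set. By the minimax theorem there is a matrix $B$, supported on the specified entries and with $B_{hj}Y_{hj}\ge0$ there, such that
$$\sum_{h,j}|B_{hj}|=1,\qquad \max_{\psi,\phi}\sum_{h,j}B_{hj}\langle\psi_h,\phi_j\rangle=\kappa.$$

This maximum is a strictly feasible semidefinite program. Its dual gives nonnegative vectors $a',b'$ with $\|a'\|_1+\|b'\|_1=\kappa$ such that
$$f^\top Bg\le\sum_ha_h'f_h^2+\sum_jb_j'g_j^2\qquad\text{for all real }f,g.$$
Let $a,b$ be the normalizations of $a',b'$ to probability vectors. Replace $(f,g)$ by $(cf,\pm g/c)$, optimize over $c$, and use $2\sqrt{\|a'\|_1\|b'\|_1}\le\kappa$. This gives
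$$|f^\top Bg|\le\kappa\,\|f\|_{L_2(a)}\|g\|_{L_2(b)}. \tag{10}$$

Define measures of total mass $2$ by
$$\mu_h=a_h+\sum_j|B_{hj}|,\qquad\nu_j=b_j+\sum_h|B_{hj}|,$$
and discard indices of mass zero. The operator $(Tg)_h=\mu_h^{-1}\sum_jB_{hj}g_j$ is a contraction on $L_1$ and on $L_\infty$. By (10), its norm from $L_2(\nu)$ to $L_2(\mu)$ is at most $\kappa$. If $w_h$ and $x=(x_j)_j$ achieve margin $\gamma$ in $X$, then
$$\gamma\le\sum_{h,j}B_{hj}\langle w_h,x_j\rangle=\sum_h\mu_h\langle w_h,(Tx)_h\rangle\le\sqrt2\cdot\Delta_X(\kappa)\cdot\sqrt2.\qquad\blacksquare$$

## C Proofs from Section 3

In Lemma 6, Proposition 2 and the proof of Theorem 2, the class $Y$ is $k$-thin and $\lesssim$ hides factors that depend only on $k$. The central estimate says that $Q$ is almost linear along martingales.

**Lemma 6.** *For every predictable sequence $\lambda_1,\dots,\lambda_n\in\mathbb R^P$,*
$$\mathbb E\Big\|\sum_t\epsilon_tQ(\lambda_t)-Q\Big(\sum_t\epsilon_t\lambda_t\Big)\Big\|_{2k}^{2k}\ \lesssim\ \mathbb E\Big(\sum_t\|\lambda_t\|_2^2\Big)^k.$$

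**Proof.** Let $\Lambda_t=\sum_{s\le t}\epsilon_s\lambda_s$, and let $D\in\mathbb R^H$ be the vector inside the norm. Define $V_0=0$ and
$$V_{t,j}=\sum_{s\le t}\lambda_{s,j}^2+\max_{0\le s<t}\Lambda_{s,j}^2.$$
The sequence $V_t$ is predictable and coordinatewise nondecreasing. Since $\Lambda_{t,j}^2\le2\Lambda_{t-1,j}^2+2\lambda_{t,j}^2$, we have
$$\Lambda_{t,j}^2\le2V_{t,j}\qquad\text{for all }t\ge0. \tag{11}$$

*Heavy points.* Fix $h$. If $\operatorname{res}_h(V_t)=0$, let $U_t=0$. Otherwise let $U_t$ be the least number of the form $2^i$, $i\in\mathbb Z$, that is at least $\operatorname{res}_h(V_t)$. Then $U_t$ is nondecreasing and $U_t\le2\operatorname{res}_h(V_t)$. Define the predictable sets
$$J_t=\{j\in E_h:V_{t,j}>U_t\}.$$
We have $|J_t|\le k-1$, because $k$ such points would force $\operatorname{res}_h(V_t)>U_t$. Separating the $k-1$ largest entries from the rest also gives
$$\sum_{j\in E_h}\min(V_{n,j},U_n)\le(k-1)U_n+\operatorname{res}_h(V_n)\le kU_n. \tag{12}$$

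Write $D_h=\mathrm{I}+\mathrm{II}+\mathrm{III}$, where
$$\begin{aligned}
\mathrm I&=\sum_t\epsilon_t\big[Q_h(\lambda_t)-\lambda_t(J_t)\big],\\
\mathrm{II}&=\sum_t\epsilon_t\lambda_t(J_t)-\Lambda_n(J_n),\\
\mathrm{III}&=\Lambda_n(J_n)-Q_h(\Lambda_n).
\end{aligned}$$

*Term I.* Fix $j\in E_h$, and let $t'$ be the last time at which $j\notin J_{t'}$. Such a time exists because $J_0=\emptyset$. Then
$$\sum_{t\ge1:\,j\notin J_t}\lambda_{t,j}^2\le V_{t',j}\le\min(V_{n,j},U_n).$$
By Lemma 4 and (12), on every path,
$$\sum_t\big[Q_h(\lambda_t)-\lambda_t(J_t)\big]^2\le4k^2U_n.$$
The bracketed terms are predictable, so the scalar case of (7) gives $\mathbb E|\mathrm I|^{2k}\lesssim\mathbb E\,U_n^k$.

*Term II.* Summation by parts gives
$$\mathrm{II}=\sum_{t=1}^n\big[\Lambda_{t-1}(J_{t-1})-\Lambda_{t-1}(J_t)\big].$$
A point $j$ in the symmetric difference $J_{t-1}\triangle J_t$ is missing from one of the two sets. In either case monotonicity gives $V_{t-1,j}\le U_t$. By (11),
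$$|\mathrm{II}|\le\sum_{t=1}^n|J_{t-1}\triangle J_t|\,\sqrt{2U_t}.$$

Times with $U_t=0$ contribute nothing. For $u>0$, the times with $U_t=u$ form an interval. At most $k-1$ points leave the heavy set at the first time of this interval. None leave later in the interval, because the threshold is fixed and $V_t$ is nondecreasing. Hence at most $k-1$ points enter during the whole interval, including its first time. The interval therefore contributes at most $2k\sqrt{2u}$. Summing over $u=U_n,U_n/2,U_n/4,\dots$ gives
$$|\mathrm{II}|\le\frac{2\sqrt2\,k}{1-2^{-1/2}}\sqrt{U_n}\le10k\sqrt{U_n}.$$

*Term III.* By Lemma 4, (11) and (12),
$$|\mathrm{III}|^2\le4k\sum_{j\in E_h\setminus J_n}2V_{n,j}\le8k^2U_n.$$

*Summing over hypotheses.* The three bounds give $\mathbb E|D_h|^{2k}\lesssim\mathbb E\operatorname{res}_h(V_n)^k$. The vector $V_n$ does not depend on $h$, so Lemma 5 applies on every path. It yields
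$$\mathbb E\|D\|_{2k}^{2k}\lesssim\mathbb E\|V_n\|_1^k\lesssim\mathbb E\Big(\sum_t\|\lambda_t\|_2^2\Big)^k+\mathbb E\Big(\sum_j\max_{t\le n}\Lambda_{t,j}^2\Big)^k.$$
By (8) and (7), the last term is at most a constant times the one before it. $\blacksquare$

**Proposition 2.** *For every predictable sequence $z_t\in\mathbb R^P\times\mathbb R^H\times\mathbb R$,*
$$\mathbb E\Big\|\sum_t\epsilon_tz_t\Big\|_{\mathcal A}^2\lesssim\mathbb E\sum_t\|z_t\|_{\mathcal A}^2.$$

**Proof.** Let $s_t=2\|z_t\|_{\mathcal A}$ and $S^2=\sum_ts_t^2$. By Lemma 2 it suffices to prove
$$\mathbb E\Big\|\sum_t\epsilon_tz_t\Big\|_{\mathcal A}^{2k}\lesssim\mathbb E\,S^{2k}.$$

We first use Maurey's sampling argument (Pisier, 1981). If $z_t\ne0$, then $z_t/s_t$ has gauge $1/2$, so it is a finite convex combination of atoms. For each $t$ and each history $\epsilon_1,\dots,\epsilon_{t-1}$, draw an atom $a_t$ from this combination, independently of the signs. Take $a_t=0$ when $z_t=0$. For every fixed sign sequence, $\sum_t\epsilon_tz_t$ is then the mean of $\sum_t\epsilon_ts_ta_t$ over the draws. By Jensen's inequality, it is enough to bound the latter sum for each fixed outcome of the draws.

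For such an outcome,
$$s_ta_t=(\lambda_t,\ Q(\lambda_t)+u_t,\ b_t),$$
where $\lambda_t,u_t,b_t$ are predictable and $\|\lambda_t\|_2,\|u_t\|_{2k},|b_t|\le s_t$. Put $\Lambda=\sum_t\epsilon_t\lambda_t$. By (5),
$$\Big\|\sum_t\epsilon_ts_ta_t\Big\|_{\mathcal A}\le\|\Lambda\|_2+\Big|\sum_t\epsilon_tb_t\Big|+\Big\|\sum_t\epsilon_tQ(\lambda_t)-Q(\Lambda)\Big\|_{2k}+\Big\|\sum_t\epsilon_tu_t\Big\|_{2k}.$$

The $2k$th moments of the first two terms are $\lesssim\mathbb E\,S^{2k}$ by (7). The same holds for the third term by Lemma 6. For the fourth, apply (7) in each coordinate and then the triangle inequality in $\ell_k$:
$$\mathbb E\Big\|\sum_t\epsilon_tu_t\Big\|_{2k}^{2k}\lesssim\mathbb E\sum_h\Big(\sum_tu_{t,h}^2\Big)^k\le\mathbb E\Big(\sum_t\|u_t\|_{2k}^2\Big)^k\le\mathbb E\,S^{2k}.\qquad\blacksquare$$

**Proof of Theorem 2.** Take $x_j$ and $w_h$ from (6), and define
$$\|z\|_Y=\max\Big\{\|z\|_{\mathcal A},\ \max_h|\langle w_h,z\rangle|\Big\}.$$
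Since $|Q_h(\lambda)|\le\sqrt k\|\lambda\|_2$, we have
$$\|z\|_{\mathcal A}\le\|z\|_Y\le(2\sqrt k+3)\|z\|_{\mathcal A}.$$
By Proposition 2, the norm $\|\cdot\|_Y$ satisfies the hypothesis of Lemma 3 with a constant $\tau=C_k$.

Lemma 3 gives a norm with $\gamma\|z\|_Y\le\|z\|_X\le\|z\|_Y$ and smoothness $C_k/(1-\gamma^2)\le C_k/(1-\gamma)$. Each $x_j$ has $\|x_j\|_X\le\|x_j\|_Y=1$. Each functional $\gamma w_h$ has dual norm at most $1$, because
$$|\langle\gamma w_h,z\rangle|\le\gamma\|z\|_Y\le\|z\|_X.$$
Finally, $Y_{hj}\langle\gamma w_h,x_j\rangle=\gamma$ for all $h$ and $j$. $\blacksquare$

**Proof of Theorem 3.** In both parts, $Y_{hj}=2A_{hj}-1$ for a matrix $A\in\{0,1\}^{N\times N}$. We apply Lemma 1 to $B=A-\rho\mathbf 1\mathbf 1^\top$ for some $\rho\in(0,1)$. This matrix has the same signs as $Y$.

*Part 1.* Fix an integer $k\ge2$ with $k>3/\delta$. Let $\rho=N^{-3/k}$, and let the entries of $A$ be independent Bernoulli variables with mean $\rho$. Each of the following events has probability tending to $1$ as $N\to\infty$.

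- The class is $k$-thin. Indeed, the expected number of all-ones $k\times k$ submatrices of $A$ is at most $N^{2k}\rho^{k^2}=N^{-k}$.
- We have $\|B\|_{\rm op}\le C\sqrt N$ for an absolute constant $C$. This holds because the entries of $B$ are independent, centered and bounded by $1$ (Vershynin, 2018, Theorem 4.4.5).
- At least half the entries of $A$ are zero, by Markov's inequality. On this event $\sum_{h,j}|B_{hj}|\ge\rho N^2/2$.

Fix a matrix for which all three hold. Theorem 2 provides the smooth space, with $\beta=C_k/(1-\gamma)$. Lemma 1 gives $\kappa(Y)\le2CN^{-1/2+3/k}$, which is at most $(2N+1)^{-1/2+\delta}$ for large $N$.

*Part 2.* Let $A$ be the line–point incidence matrix, so $N=r^2+r+1$, and let $\rho=(r+1)/N$. Two distinct points lie on exactly one line, so Theorem 2 applies with $k=2$.

Every row and column of $A$ sums to $r+1$, and $AA^\top=rI+\mathbf 1\mathbf 1^\top$. Hence $\|B\|_{\rm op}=\sqrt r$. Each row of $B$ has absolute sum $2(r+1)r^2/N$. Since $N\le2r(r+1)$, Lemma 1 gives
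$$\kappa(Y)\le\frac{N\sqrt r}{2(r+1)r^2}\le\frac1{\sqrt r}.\qquad\blacksquare$$
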